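# Online Locally Private Conformal Prediction with Returning Users: The Exact Limits of Binary Inquiries

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction from randomized binary inquiries has been analyzed under the assumption that every round brings a new user. We determine how far this assumption can be relaxed when one privacy budget must protect all scores of a user. Scores are bounded and may be chosen adaptively, while the thresholds and the schedule of visits are public. Let $N_\eta(K)$ be the least number of users who together make an $\eta$-fraction of the visits in each of $K$ dyadic epochs. For a schedule known in advance, and any $\epsilon>0$ and $\delta<1$, almost sure long-run coverage and vanishing average regret are jointly attainable under $(\epsilon,\delta)$-local differential privacy if and only if $N_\eta(K)/(K\log K)\to\infty$ for every $\eta$. The lower bound allows arbitrary interaction, whereas the upper bound asks each user at most one binary question. We also give an exact series test for classes of schedules revealed one epoch at a time, and the non-asymptotic minimax rate for a fixed panel under pure privacy with $\epsilon\le1$.

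## 1 Introduction

Services that issue predictions continuously, such as activity trackers and remote patient monitors, meet the same people many times. Their prediction sets must stay calibrated as the data drift, and the feedback used for calibration is sensitive. Online conformal prediction handles drift by adjusting a threshold after each observation [Gibbs and Candès, 2021]. Zhang et al. [2025] made this feedback locally differentially private (LDP): each user reports, through randomized response, whether the current set covered their outcome. They state three guarantees, namely privacy, sublinear regret and long-run coverage, and they leave non-asymptotic coverage bounds open.

Their privacy analysis uses parallel composition, so $T$ rounds require $T$ different people. In their activity-recognition experiment, however, each stream comes from one person. A guarantee per round then protects single readings and not the person. This raises the question of which patterns of return are compatible with all three guarantees.

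Earlier work addresses neighboring questions. Finite-time coverage bounds are known for coin betting with exact feedback [Liu et al., 2026], for flipped feedback [Wang et al., 2026], and for occasionally revealed labels [Skalse et al., 2026]. These models have no budget per person. Cesa-Bianchi et al. [2005] showed that slightly more than $\log T$ randomly timed queries suffice for vanishing average regret, and we borrow their sampling idea. Under user-level LDP, Joseph et al. [2018] track statistics that change rarely, and Kent et al. [2024] study estimation from repeated samples of a fixed distribution. The closest lower bounds concern mean estimation. Duchi et al. [2018] obtain the sup-norm rate $\sqrt{d\log d/(n\epsilon^2)}$ for sequential protocols. Duchi and Rogers [2019] allow full interaction, but their bounds for general $(\epsilon,\delta)$-private protocols require a finite data domain and a $\delta$ that shrinks with its size. That requirement fails for a user who keeps returning.

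We answer the question for scores in $[0,1]$, public thresholds and public schedules. Our contributions are as follows.

- We give a **necessary and sufficient condition** on a known schedule for almost sure coverage and vanishing average regret on all adaptive streams, and a companion condition for convergence in probability (Theorem 3.2). Neither depends on $\epsilon>0$ or $\delta\in[0,1)$. Whenever any fully interactive protocol succeeds, **one binary inquiry per user** succeeds.
- We find the **non-asymptotic minimax error** for $n$ users who visit in turn. For $\delta=0$ and $\epsilon\le1$, over $K$ doublings of time after a start of order $n$, it is of order $\min\{1,\sqrt{K\log K/(n\epsilon^2)}\}$ (Theorem 3.3).
- We determine the **cost of learning the schedule one epoch at a time** (Theorem 4.1). For example, the guarantee $N_\eta(K)\gtrsim\eta K\log^2K$ is then insufficient, while $N_\eta(K)\gtrsim\eta K\log^{2+c}K$ is sufficient for every $c>0$.

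## 2 Preliminaries

### 2.1 Differential privacy

A *schedule* is a fixed public sequence $(u_t)_{t\ge1}$ of users. In round $t$ the server announces a threshold $q_t\in\mathbb R$, and user $u_t$ then obtains a non-conformity score $S_t\in[0,1]$. The prediction set covers the outcome exactly when $S_t\le q_t$. This describes both regression and classification.

Between rounds, the server and any users may exchange finitely many messages with values in standard Borel spaces. The earlier messages determine who speaks next. Each message is a measurable function of the earlier messages, the sender's independent random seed, and the sender's own scores so far. Thresholds count as messages, and the list of all messages is the *transcript*.

**Definition 2.1 (User-level LDP, cf. Joseph et al. [2018]).** A protocol is $(\epsilon,\delta)$-LDP if the following holds for every user and every randomized behavior of the other parties. For any two fixed score sequences of that user, the corresponding transcript laws satisfy $\mathbb P(E)\le e^\epsilon\,\mathbb P'(E)+\delta$ for all events $E$.

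Randomized response with rate $r$ returns a given bit with probability $r$ and a fair coin otherwise. It is $(\epsilon,0)$-LDP for $r=\tanh(\epsilon/2)$.

### 2.2 Problem formulation

Fix $\alpha\in(0,1/2)$. A *stream* generates $S_t$ from the transcript so far, the earlier scores, and its own independent randomness. Dependence on the transcript arises, for instance, when the predictive model is retrained from private reports. With the pinball loss $\ell(q,S)=(\mathbb I\{S\le q\}-(1-\alpha))(q-S)$, put

$$
e_t=\mathbb I\{S_t\le q_t\}-(1-\alpha),\qquad
R_T=\max_{q\in[0,1]}\sum_{t\le T}\big(\ell(q_t,S_t)-\ell(q,S_t)\big),\qquad
\Delta_T=\frac1T\max\Big\{\Big|\sum_{t\le T}e_t\Big|,\,R_T\Big\}.
$$

**Definition 2.2.** A protocol is *strongly valid* on a schedule if $\Delta_T\to0$ almost surely for every stream. It is *weakly valid* if $\Delta_T\to0$ in probability for every stream.

The regret term is needed because a mixture of full and empty sets attains coverage without any feedback.

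Let $T_k=2^kT_0$, where $T_0=1$ except in Theorem 3.3. The *epochs* are $I_0=[1,T_0]$ and $I_k=(T_{k-1},T_k]$ for $k\ge1$. The *share* $w_k(B)$ is the fraction of rounds in $I_k$ whose user belongs to $B$, and $w_k(i)=w_k(\{i\})$.

**Definition 2.3 (Coalition profile).** For $\eta\in(0,1]$ and $K\ge1$,

$$
N_\eta(K)=\min\big\{|B| : w_k(B)\ge\eta\text{ for at least }K\text{ epochs }k\ge1\big\}.
$$

## 3 Algorithm and main results

All our upper bounds use Algorithm 1. It keeps the debiased binary inquiry of Zhang et al. [2025], asks it at random times, and takes a gradient step in place of a bet.

**Algorithm 1: Sampled Binary Inquiries**

*Input:* intensities $m_k\ge0$, steps $h_k\in(0,1/4]$, and response rates $r_t\in[0,1]$ determined before round $t$. Set $q_1=0$.

In round $t\in I_k$:

1. Announce $q_t$. After $S_t$ is fixed, toss a fresh coin with heads probability $p_k=\min\{1,m_k/|I_k|\}$.
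2. If the coin shows tails or $r_t^2<h_k$, set $x_t=0$.
3. Otherwise, if $q_t\notin[0,1)$, set $x_t=e_t$, which the server knows without asking.
4. Otherwise, obtain a randomized response $L_t$ to $\mathbb I\{S_t\le q_t\}$ with rate $r_t$, and set $x_t=\big(L_t-r_t(1-\alpha)-(1-r_t)/2\big)/r_t$.
5. Update $q_{t+1}=q_t-h_kx_t$.

We use two rules for $r_t$. Each is enforced by the user's device and is $(\epsilon,0)$-LDP.

- **One-shot rule.** Given sets of users $U_k$, let $r_t=\tanh(\epsilon/2)$ if $u_t\in U_k$ and $u_t$ has never answered. Otherwise let $r_t=0$.
- **Halving rule.** If $u_t$ has answered $j-1$ times, let $r_t=\tanh(2^{-j}\epsilon/2)$.

Let $\Gamma_k$ be the maximum of $|I_k|^{-1}\sum_{t\in P}e_t\Phi'(q_t)$ over initial segments $P$ of $I_k$ and over the four functions $\Phi(q)=q,\ -q,\ q^2/2,\ (q-1)^2/2$. For $q\in[0,1]$, convexity gives $\ell(q_t,S_t)-\ell(q,S_t)\le(1-q)e_tq_t+qe_t(q_t-1)$. Hence

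$$
T\Delta_T\le\sum_{l\le k}|I_l|\,\Gamma_l\qquad(T\in I_k).\tag{1}
$$

**Lemma 3.1.** *The thresholds of Algorithm 1 lie in $[-1/2,3/2]$. If $0<m_k\le|I_k|$, then for every stream and $y>0$, with probability at least $1-4e^{-y}$,*

$$
\Gamma_k\le\frac3{|I_k|}\sum_{t\in I_k}\min\{1,h_k/r_t^2\}+\frac{2+y}{h_km_k}.
$$

The proof is in Appendix A.1. We now state the main result.

**Theorem 3.2.** *Let $\epsilon\in(0,\infty)$ and $\delta\in[0,1)$, and fix a schedule known to the protocol. The following are equivalent.*

1. *Some $(\epsilon,\delta)$-LDP protocol is strongly valid.*
2. *Algorithm 1 with the one-shot rule is strongly valid for some choice of $(U_k,m_k,h_k)$.*
3. *For every $\eta\in(0,1]$, $N_\eta(K)/(K\log K)\to\infty$ as $K\to\infty$.*

*The same equivalence holds for weak validity, with $K$ in place of $K\log K$. In both versions, if $\delta=0$ and condition 3 fails, then every $(\epsilon,0)$-LDP protocol fails on some deterministic score sequence.*

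*Proof outline.* A peeling argument turns condition 3 into an assignment of users to epochs under which few visitors have already been asked. For the converse, we hide an independent drift in each epoch where a small coalition has a large share. The stream stops using a member once the transcript has revealed too much about them. A fingerprinting argument shows that this affects, in expectation, a fraction of the coalition bounded away from one. The remaining members reveal too little for the server to correct every drift. Appendices A.2–A.4 contain the full proof. ∎

A fixed finite population violates condition 3. The next result quantifies how long it remains useful.

**Theorem 3.3.** *There are constants $c,C>0$, depending only on $\alpha$, with the following property. Let $n$ users visit in cyclic order, let $T_0\ge Cn$ be a multiple of $n$, and let $K\ge2$ and $\epsilon\in(0,1]$. Put $\varrho=\min\{1,\sqrt{K\log K/(n\epsilon^2)}\}$. Then*

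$$
c\varrho\le\inf_{(\epsilon,0)\text{-LDP protocols}}\ \sup_{\text{streams}}\ \mathbb E\max_{T_0\le T\le2^KT_0}\Delta_T\le C\varrho .
$$

*For $\varrho<1$, the upper bound is attained by Algorithm 1 with the halving rule.*

The proof is in Appendix A.5. The rate is that of privately estimating a $K$-dimensional mean in sup norm. Each doubling of time therefore costs one dimension, even though the scores may change in every round.

## 4 Extension to schedules revealed online

A protocol has *one-epoch notice* if it learns the visits in $I_k$ only at the start of $I_k$. It must then spend a user's budget without knowing whether that user will be needed later.

Let $\psi_j\ge1$ be nondecreasing and unbounded, with $\psi_{j+1}=O(\psi_j)$. Let $\mathcal U_\psi$ be the class of schedules for which there is a $c>0$ such that

$$
N_\eta(2^j)\ge c\,\eta\,j\,2^j\psi_j\qquad\text{for all }j\ge1,\ \eta\in(0,1].
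$$

Every schedule in $\mathcal U_\psi$ satisfies condition 3 of Theorem 3.2.

**Theorem 4.1.** *Let $\epsilon\in(0,\infty)$ and $\delta\in[0,1)$. There is a single $(\epsilon,\delta)$-LDP protocol with one-epoch notice that is strongly valid on every schedule in $\mathcal U_\psi$ if and only if*

$$
\sum_{j\ge1}1/\psi_j<\infty.
$$

*In that case Algorithm 1 with the one-shot rule suffices.*

The proof is in Appendix A.6. Taking $\psi_j=j$ and $\psi_j=j^{1+c}$ gives the comparison in the introduction.

## 5 Examples

In Examples 5.1 and 5.2, epoch $k$ is shared cyclically among $n_k\le|I_k|$ users, where $n_k$ is nondecreasing. Each share is then at most $2/n_k$. The schedules are known in advance.

**Example 5.1 (Growing panel).** If users never leave, then $\eta n_K/2\le N_\eta(K)\le n_K$. Strong validity is attainable exactly when $n_k/(k\log k)\to\infty$, and weak validity exactly when $n_k/k\to\infty$.

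**Example 5.2 (Rotating panel).** If all users are replaced after every epoch, then $\frac\eta2\sum_{k\le K}n_k\le N_\eta(K)\le\sum_{k\le K}n_k$. Strong validity is attainable exactly when $n_k/\log k\to\infty$. Thus a rotating panel of about $\log^2k$ users suffices, while a growing panel of about $k\log k$ users does not.

**Example 5.3 (The two extremes).** If every round brings a new user, then $N_\eta(K)\ge\eta2^{K-1}$, far more than is needed. If one person has share at least $\eta$ in infinitely many epochs, then $N_\eta(K)=1$, and even weak validity is impossible.

## 6 Conclusion and Limitations

The coalition profile decides whether local privacy, long-run coverage and vanishing average regret can coexist on a known schedule. Longer messages, more interaction, and larger $\epsilon$ or $\delta<1$ do not enlarge the set of feasible schedules.

Several restrictions remain. For $\delta>0$ our lower bounds use adaptive streams, and we do not characterize the case of non-adaptive streams. The parameters in Theorem 3.2 come from a compactness argument, although those in Theorems 3.3 and 4.1 are explicit. Privacy covers the scores, and does not cover the visit times or the training of the predictive model. Finally, the lower bounds concern public thresholds, and do not apply to sets that users adjust privately on their own devices.

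# Appendix

## A Proof

Throughout, $\varphi(K)=\log K$ for strong validity and $\varphi(K)=1$ for weak validity.

### A.1 Proof of Lemma 3.1

Drop the index $k$. If $x_t\ne0$, then $|hx_t|\le h/r_t\le\sqrt h\le1/2$. A threshold outside $[0,1)$ moves only toward that interval. Hence $q_t\in[-1/2,3/2]$. On this interval each $\Phi$ has oscillation at most $2$, $|\Phi'|\le3/2$, and $\Phi''\le1$.

Let $z_t=\Phi(q_{t+1})-\Phi(q_t)$ and $\kappa_t=\min\{1,h/r_t^2\}$. Then

$$
z_t\le-hx_t\Phi'(q_t)+h^2x_t^2/2,\qquad |z_t|\le3h|x_t|/2<1.
$$

Condition on the past and on $S_t$. If $r_t^2\ge h$, then $x_t$ has mean $pe_t$ and second moment at most $p/r_t^2$. Since $e^z\le1+z+z^2$ for $|z|\le 1$, the conditional mean of $e^{z_t}$ is at most

$$
\exp\big(-hp\,[e_t\Phi'(q_t)-3\kappa_t]\big).
$$

This bound also holds if $r_t^2<h$, because then $z_t=0$ and $\kappa_t=1$.

The exponential of the partial sums of $z_t+hp[e_t\Phi'(q_t)-3\kappa_t]$ over the epoch is therefore a supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^y$ with probability at most $e^{-y}$. The partial sums of $z_t$ are at least $-2$. A union bound over the four functions and division by $hp|I|=hm$ finish the proof. ∎

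### A.2 Proof of Theorem 3.2: sufficiency

The implication $2\Rightarrow1$ is immediate, so we prove $3\Rightarrow2$. Set $m_0=0$. For parameters determined by the schedule, define the *load* of user $i$ as $\lambda_i=\sum_{l:\,i\in U_l}m_lw_l(i)$.

**Lemma A.1.** *Suppose that $w_k(U_k)\to1$, that $h_k\to0$, that $m_kw_k(i)\le1$ for all $i\in U_k$ and large $k$, and that*

$$
\sum_{i\in U_k}w_k(i)\min\{1,\lambda_i\}\to0.\tag{2}
$$

*Then the one-shot rule is weakly valid if $h_km_k\to\infty$. It is strongly valid if $\sum_ke^{-xh_km_k}<\infty$ for every $x>0$.*

*Proof.* For large $k$, the set $U_k$ contains a user with share at least $1/|I_k|$, so $m_k\le|I_k|$.

Let $\chi_i$ indicate that the coin shows heads at some visit of $i$ in an epoch $l$ with $i\in U_l$. These variables are independent, and $\mathbb E\chi_i\le\min\{1,\lambda_i\}$. A user with $\chi_i=0$ never answers. Put $X_k=\sum_{i\in U_k}w_k(i)\chi_i$, so that $\mathbb EX_k\to0$. Since $e^z-1\le2z$ on $[0,1]$, we have $\mathbb Ee^{m_kX_k}\le e^{2m_k\mathbb EX_k}$. Hence $\mathbb P(X_k>2\mathbb EX_k+x)\le e^{-xm_k}$.

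Apply Lemma 3.1 with $y=xh_km_k$. With probability at least $1-5e^{-xh_km_k}$,

$$
\Gamma_k\le3\Big(\frac{h_k}{\tanh^2(\epsilon/2)}+1-w_k(U_k)+2\mathbb EX_k+x\Big)+\frac2{h_km_k}+x=4x+o(1).
$$

Thus $\Gamma_k\to0$ in probability in the first case, and almost surely in the second by Borel–Cantelli. The $\Gamma_k$ are bounded and the epoch lengths double, so (1) gives the same convergence for $\Delta_T$. ∎

**Step 1 (Parameters).** By condition 3, choose $2\le K_1<K_2<\cdots$ such that $N_{1/j}(K)\ge j^3K\varphi(K)$ for $K\ge K_j$. For $K_j\le K<K_{j+1}$, put $\eta(K)=1/j$ and $m(K)=j^2\varphi(K)$. For $K<K_1$, put $\eta(K)=1$ and $m(K)=0$. Then $\eta(\cdot)$ decreases to zero, $m(\cdot)$ is nondecreasing, and

$$
\frac{K\,m(K)}{N_{\eta(K)}(K)}\le\eta(K),\qquad\frac{\eta(K)m(K)}{\varphi(K)}\to\infty.\tag{3}
$$

**Step 2 (Peeling).** We use a two-sided version of the smallest-last ordering of Matula and Beck [1983]. Fix $H$. Start with the epochs $A=\{1,\dots,H\}$ and the set $B$ of their visitors. While $A$ is nonempty, write $K=|A|$ and proceed as follows.

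- If some $k\in A$ has $w_k(B)<\eta(K)$, give it rank $K$ and remove it from $A$. Let $U_k$ be the set of its visitors outside the current $B$.
- Otherwise $|B|\ge N_{\eta(K)}(K)$. Some $i\in B$ then satisfies $\sum_{l\in A}w_l(i)\le K/N_{\eta(K)}(K)$. Remove that user from $B$.

Put $\rho(k)=\min\{k,\operatorname{rank}(k)\}$. The ranks are distinct, so $\rho$ is at most two-to-one.

Suppose that $i\in U_k$, and that $i$ was removed when $|A|=K$. Every epoch $l$ with $i\in U_l$ was still in $A$ at that moment, so $\rho(l)\le K$. This includes $l=k$. By monotonicity and (3),

$$
w_k(U_k)\ge1-\eta(\rho(k)),\qquad\sum_{l:\,i\in U_l}m(\rho(l))\,w_l(i)\le\eta(K)\le\eta(\rho(k))\quad(i\in U_k).\tag{4}
$$

**Step 3 (Infinite horizon).** For each $k$, the pair $(\rho(k),U_k)$ ranges over a finite set that does not depend on $H$. Along a diagonal subsequence of horizons, every pair is eventually constant. The limiting $\rho$ is at most two-to-one. The bounds by $\eta(\rho(k))$ in (4) persist, because they hold for every finite partial sum.

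Take $m_k=m(\rho(k))$ and $h_k=\eta(\rho(k))/4$. Since $\rho(k)\to\infty$, (4) gives the initial hypotheses of Lemma A.1, including (2). By (3), $h_km_k\to\infty$. When $\varphi=\log$, we also have

$$
\sum_ke^{-xh_km_k}\le2\sum_Ke^{-x\eta(K)m(K)/4}<\infty.
$$

Lemma A.1 completes the proof. ∎

### A.3 A hard stream

Fix a schedule and an $(\epsilon,\delta)$-LDP protocol. Fix $\eta\in(0,1]$, $\gamma\in(0,1/2]$, and finite sets of users $B_k$, with $B_0=\emptyset$. Call epoch $k$ *attacked* if $w_k(B_k)\ge\eta$. Choose any $Q\ge34e^\epsilon/(1-\delta)$ and set

$$
\sigma=\frac{1-\delta}{2Q^2},\quad\beta=\frac{\sigma\eta}6,\quad a=\frac{\alpha\beta}8,\quad\xi=\frac{a\beta\gamma}8,\quad
\Lambda=\begin{cases}Q+1,&\delta>0,\\ e^\epsilon(e^\epsilon-1)^2,&\delta=0.\end{cases}
$$

Neither $\beta$ nor $\Lambda$ depends on $\gamma$.

**Step 1 (Construction).** For $b\in[-1,1]$, let $F_b$ be the distribution function with masses $\alpha/2+ab$, $1-\alpha$ and $\alpha/2-ab$ at $0$, $1/2$ and $1$. Then

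$$
F_b(q)=F_0(q)+ab\,\mathbb I\{0\le q<1\}.\tag{5}
$$

Draw independent fair bits $\theta_k$. Given these, draw independent variables $b_{ik}$, $i\in B_k$, with density $(1+\gamma\theta_kb)/2$ on $[-1,1]$. Also draw independent uniform variables $\omega_t$. Write $\Omega$ for this whole collection.

Epoch $k$ has a set $B_k^+\subseteq B_k$ of *active* users. For $t\in I_k$, let $b_t=b_{u_t,k}$ if $u_t$ is active, and $b_t=0$ otherwise. The score is $S_t=F_{b_t}^{-1}(\omega_t)$.

The active sets are defined recursively. Let $\Pi_k$ be the transcript of epoch $k$. Let $\mathcal F_k$ be generated by $\Pi_l$, $\theta_l$ and the $b_{il}$ for $l\le k$. Write $\mathbb P_k^\theta$ and $\mathbb E_k^\theta$ for conditioning on $\mathcal F_{k-1}$ and $\theta_k=\theta$. For active $i$, let $\mu_{ik}\in[-1,1]$ and $v_{ik}\in[0,1]$ be fixed versions of the mean and variance of $b_{ik}$ under $\mathbb P_k^0(\cdot\mid\Pi_k)$. For all other users set $\mu_{ik}=0$. Define

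$$
V_i(k)=\sum_{l\le k:\,\theta_l=0}\mu_{il}^2,\qquad
B_k^+=\begin{cases}\{i\in B_k:V_i(k-1)<Q\},&\delta>0,\\ B_k,&\delta=0.\end{cases}
$$

If $\delta>0$, then $V_i(k)\le Q+1$ always. If $\delta=0$, the stream ignores the transcript. The idea of discarding users who have been traced comes from interactive fingerprinting codes [Steinke and Ullman, 2015].

**Step 2 (Consequences of privacy).** We claim that

$$
\mathbb EV_i(k)\le\Lambda\ \text{ for all }i,\qquad\mathbb E\big[\mathbb I\{i\in B_k^+\}v_{ik}\mid\theta_k=0\big]\ge\sigma\ \text{ for }i\in B_k.\tag{6}
$$

Fix $i$. Let $\mathbb P'$ be the experiment in which this user's device is always given the score $0$. Everything else is unchanged, including the functions that compute $\mu$, $V$ and the active sets.

Given $\Omega$, the user's scores under $\mathbb P$ follow a fixed sequence up to the end of the epoch in which $V_i$ reaches $Q$. When $\delta=0$ they do so forever. The server, the other users and the computation of active sets together form one randomized behavior of the other parties. Definition 2.1 therefore compares $\mathbb P(\cdot\mid\Omega)$ with $\mathbb P'(\cdot\mid\Omega)$ on events determined by the transcript up to that time.

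Put $Z_i(k)=\sum_{l\le k:\,\theta_l=0,\ i\in B_l}\mu_{il}b_{il}$. Under $\mathbb P$, the process $Z_i-V_i$ is a martingale by the definition of $\mu_{il}$. Under $\mathbb P'$, given $\mathcal F_{l-1}$ and $\theta_l=0$, the variable $b_{il}$ is uniform and independent of $\Pi_l$. So $Z_i$ is a martingale under $\mathbb P'$. Orthogonality of increments gives

$$
\mathbb E(Z_i(k)-V_i(k))^2\le\mathbb EV_i(k),\qquad\mathbb E'Z_i(k)^2\le\mathbb E'V_i(k).
$$

Let $E_1=\{Z_i(k-1)\ge Q/2\}$ and $E_2=\{i\in B_k^+,\ |b_{ik}-\mu_{ik}|\le1/Q\}$. Condition on $\theta_k=0$, which is independent of $\mathcal F_{k-1}$ in both experiments. Then $\mathbb P'(E_2)\le1/Q$.

Suppose that $\delta>0$. Chebyshev's inequality gives $\mathbb P'(E_1)\le8/Q$ and $\mathbb P(\{i\notin B_k^+\}\setminus E_1)\le8/Q$. Both $E_1$ and $E_2$ are determined by $\Omega$ and the stopped transcript. Hence

$$
\mathbb P\big(\{i\notin B_k^+\}\cup E_2\big)\le\frac8Q+\frac{9e^\epsilon}Q+\delta\le\frac{1+\delta}2.
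$$

If $\delta=0$, the same bound holds, because $i$ is active and $\mathbb P(E_2)\le e^\epsilon/Q$. Off this event, $i$ is active and $(b_{ik}-\mu_{ik})^2>Q^{-2}$. This proves the second part of (6).

The first part is immediate for $\delta>0$. For $\delta=0$, the density $d\mathbb P/d\mathbb P'$ of $\Omega$ and the transcript lies in $[e^{-\epsilon},e^\epsilon]$. Therefore, unconditionally,

$$
\mathbb EV_i(k)=\mathbb EZ_i(k)-\mathbb E'Z_i(k)\le(e^\epsilon-1)\,\mathbb E'|Z_i(k)|\le(e^\epsilon-1)\sqrt{e^\epsilon\,\mathbb EV_i(k)},
$$

which gives $\mathbb EV_i(k)\le\Lambda$.

**Step 3 (The posterior).** Under $\mathbb P_k^0(\cdot\mid\Pi_k)$, the $b_{ik}$ are independent. This is the rectangle property of communication protocols. To verify it, condition on $\theta_l$ for $l\le k$ and on all $b_{il}$ for $l<k$. Give each user a private variable consisting of their seed, the $\omega_t$ of their visits, and $b_{ik}$. Give the server its seed. These variables are independent. Each message through epoch $k$ is a function of the earlier messages and one private variable, because the active sets are functions of the earlier messages and the conditioned quantities. Conditioning on such a message changes only the sender's factor in the product law, so independence persists by induction.

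The density of $\mathbb P_k^1$ with respect to $\mathbb P_k^0$, on $\Pi_k$ and the $b_{ik}$, is $\prod_{i\in B_k}(1+\gamma b_{ik})$. The variables of inactive users remain uniform given $\Pi_k$. So the likelihood ratio of $\Pi_k$ is

$$
D_k=\prod_{i\in B_k^+}(1+\gamma\mu_{ik}).
$$

Under $\mathbb P_k^1(\cdot\mid\Pi_k)$, the $b_{ik}$ are again independent, and an active one has mean

$$
\frac{\mu_{ik}+\gamma(v_{ik}+\mu_{ik}^2)}{1+\gamma\mu_{ik}}=\mu_{ik}+\frac{\gamma v_{ik}}{1+\gamma\mu_{ik}}\ge\mu_{ik}+\frac{\gamma v_{ik}}2.\tag{7}
$$

Put $d_k=\mathbb E_k^0\sum_i\mu_{ik}^2$. We have $\mathbb E_k^0\mu_{ik}=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Thus $\mathbb E_k^0[-\log D_k]\le\gamma^2d_k$. Also $\mathbb E_k^0(\log D_k)_+\le\mathbb E_k^0D_k=1$. Adding these bounds gives

$$
\mathbb E_k^0\big[-\log\min\{1,D_k\}\big]\le1+\gamma^2d_k.\tag{8}
$$

**Step 4 (Failure events).** Let $\tau_k$ be the fraction of rounds in $I_k$ with $q_t\notin[0,1)$. Define

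$$
C_k=\frac1{|I_k|}\sum_{t\in I_k}F_{b_t}(q_t)-(1-\alpha),\qquad H_k=\{\tau_k>\beta\}\cup\{|C_k|>\xi\}\in\mathcal F_k.
$$

We claim that there are $\nu_k\ge0$ such that, for $k\ge1$,

$$
\xi\,\mathbb I\{H_k\}\le2\Delta_{T_k}+\Delta_{T_{k-1}}+\nu_k,\qquad\sum_{k\ge1}\mathbb E\nu_k\le7/\sqrt{T_0}.\tag{9}
$$

Center $e_t$ and $\ell(q_t,S_t)-\ell(1/2,S_t)$ by subtracting their means over $\omega_t$. This gives two martingale difference sequences bounded by $1$. Let $\nu_k$ be the absolute value of the average of the first over $I_k$, plus the absolute value of the average of the second over $[1,T_k]$. Then $\mathbb E\nu_k\le2|I_k|^{-1/2}$, which gives the second part of (9).

The average of $e_t$ over $I_k$ is twice its average over $[1,T_k]$ minus its average over $[1,T_{k-1}]$. This proves the first part of (9) when $|C_k|>\xi$.

For the other case, the expected excess loss of $q$ over $1/2$ is

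$$
\int_{1/2}^q\big(F_b(s)-(1-\alpha)\big)\,ds\ge\frac\alpha4\,\mathbb I\{q\notin[0,1)\}-\frac a2.
$$

So $\tau_k>\beta$ implies $\Delta_{T_k}+\nu_k\ge\alpha\beta/8-a/2=a/2\ge\xi$. This completes (9).

**Step 5 (Probability of failure).** For a finite set $A$ of epochs, define the information spent on it as

$$
J(A)=\sum_{k\in A}\sum_i\mathbb E[V_i(k)-V_i(k-1)]=\frac12\sum_{k\in A}\mathbb Ed_k.
$$

**Proposition A.2.** *Let $A$ be a nonempty finite set of attacked epochs in which every user's share is at most $\bar w$. Put $\zeta=\beta^2\gamma^2/(\beta^2\gamma^2+64\bar w)$ and $c_\beta=\beta^2e^{-1/\beta}/2$. With probability at least $\beta$,*

$$
\sum_{k\in A}\mathbb P(H_k\mid\mathcal F_{k-1})\ge c_\beta\,\zeta\,|A|\exp\Big(-\frac{2\gamma^2J(A)}{\beta^2|A|}\Big).
$$

*Proof.* Let $W_k=\sum_{i\in B_k^+}w_k(i)v_{ik}\in[0,1]$, $G_k=\{W_k\ge2\beta\}$, and $g_k=\mathbb P_k^0(G_k)$. We first show that, on $G_k$,

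$$
\max_{\theta\in\{0,1\}}\mathbb P_k^\theta(H_k\mid\Pi_k)\ge\zeta.\tag{10}
$$

This is immediate if $\tau_k>\beta$. Otherwise, let $w'(i)\le w_k(i)$ be the fraction of rounds in $I_k$ with $u_t=i$ and $q_t\in[0,1)$. By (5), $C_k$ is a function of $\Pi_k$ plus $a\sum_{i\in B_k^+}w'(i)b_{ik}$. By (7), its two posterior means differ by at least $a\gamma(W_k-\tau_k)/2\ge4\xi$. One of them therefore has absolute value at least $2\xi$. By independence, both posterior variances are at most $a^2\bar w$. Cantelli's inequality shows that, under that posterior, $|C_k|>\xi$ with probability at least $\xi^2/(\xi^2+a^2\bar w)=\zeta$. This proves (10).

Combine (10), Jensen's inequality conditional on $G_k$, and (8). When $g_k>0$, they give

$$
\mathbb P(H_k\mid\mathcal F_{k-1})\ge\frac\zeta2\,\mathbb E_k^0\big[\mathbb I\{G_k\}\min\{1,D_k\}\big]\ge\frac{\zeta g_k}2\exp\Big(-\frac{1+\gamma^2d_k}{g_k}\Big).\tag{11}
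$$

By (6), $\mathbb E[W_k\mid\theta_k=0]\ge\sigma\eta=6\beta$. Hence $\mathbb Eg_k\ge4\beta$ and $\mathbb P(g_k\ge\beta)\ge3\beta$. By Markov's inequality, the expected fraction of $k\in A$ with $d_k>2J(A)/(\beta|A|)$ is at most $\beta$.

The fraction of $k\in A$ with both $g_k\ge\beta$ and $d_k\le2J(A)/(\beta|A|)$ thus has mean at least $2\beta$. It is therefore at least $\beta$ with probability at least $\beta$. Summing (11) over these epochs proves the proposition. ∎

**Corollary A.3.** *Fix $M>0$ and take $\gamma^2=\min\{1/4,\beta^2/(4\Lambda M)\}$. Suppose that finite sets $A_s$ of attacked epochs satisfy $|A_s|\to\infty$ and $J(A_s)\le\Lambda M|A_s|\varphi(|A_s|)$. Then, on this stream, the protocol violates strong validity if $\varphi=\log$, and weak validity if $\varphi=1$.*

*Proof.* Use Proposition A.2 with $\bar w=1$. By (9), $\nu_k\to0$ almost surely.

Let $\varphi=\log$. For every $s$, with probability at least $\beta$, we have $\sum_k\mathbb P(H_k\mid\mathcal F_{k-1})\ge c_\beta\zeta|A_s|^{1/2}$. The series thus diverges with probability at least $\beta$. By Lévy's conditional Borel–Cantelli lemma, $H_k$ occurs infinitely often almost surely on that event. By (9), $\Delta_T\not\to0$ there.

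Let $\varphi=1$. The average of $\mathbb P(H_k)$ over $A_s$ is at least $\beta c_\beta\zeta e^{-1/2}$. Since $|A_s|\to\infty$, we have $\mathbb P(H_k)\not\to0$. By (9), $\Delta_T$ does not tend to zero in probability. ∎

### A.4 Proof of Theorem 3.2: necessity

Suppose that $N_\eta(K)\le M_0K\varphi(K)$ for some $\eta$ and $M_0$ and infinitely many $K$. We construct disjoint finite sets of epochs $A_s$, with $|A_s|\to\infty$, and coalitions $B^{(s)}$ such that

$$
w_k(B^{(s)})\ge\eta\quad(k\in A_s),\qquad|B^{(s)}|\le4M_0|A_s|\varphi(|A_s|).
$$

At stage $s$, choose such a $K\ge4$ that is at least twice the number of epochs already used. Take a coalition attaining $N_\eta(K)$, together with $K$ of its epochs, and discard the epochs already used. At least $K/2$ remain, which gives the size bound.

Set $B_k=B^{(s)}$ for $k\in A_s$, and $B_k=\emptyset$ elsewhere. By (6), $J(A_s)\le\Lambda|B^{(s)}|$. Corollary A.3 with $M=4M_0$ proves $1\Rightarrow3$.

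When $\delta=0$, the hard stream is a mixture of deterministic sequences, independent of the seeds. Convergence on every such sequence would imply convergence on the mixture, by Fubini's theorem in the strong case and dominated convergence in the weak case. This proves the last assertion. ∎

### A.5 Proof of Theorem 3.3

Every user has share $1/n$ in every epoch.

**Step 1 (Upper bound).** If $\varrho=1$, a constant threshold in $[0,1]$ suffices. Otherwise use the halving rule with $m_k=m=n/K$ and $h_k=h=\epsilon^2\varrho/4$ for $0\le k\le K$. Then $hm=(\log K)/(4\varrho)$.

Let $n_i$ count the heads at all visits of user $i$ in these epochs. It is a sum of independent Bernoulli variables with total mean $(K+1)/K\le3/2$, so $\mathbb E4^{n_i}\le e^{9/2}$. Since $\tanh(x/2)\ge x/3$ on $[0,1]$, we have $r_t^{-2}\le36\cdot4^{n_{u_t}}/\epsilon^2$.

By Lemma 3.1 and a union bound, with probability at least $1-4(K+1)e^{-y}$,

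$$
\max_{k\le K}\Gamma_k\le\frac{27\varrho}n\sum_i4^{n_i}+\frac{4\varrho\,(2+y)}{\log K}.
$$

Integrating the tail gives $\mathbb E\max_k\Gamma_k=O(\varrho)$. By (1), $\Delta_T\le2\max_k\Gamma_k$ for $T_0\le T\le T_K$.

**Step 2 (Lower bound).** Use Appendix A.3 with $\eta=1$, $Q=34e$, and $B_k$ equal to the whole panel for $k\in A=\{1,\dots,K\}$. Then $\beta$ is an absolute constant, and $J(A)\le n\Lambda\le9n\epsilon^2$. Take

$$
\gamma^2=\min\Big\{\frac14,\frac{\beta^2K\log K}{18n\epsilon^2}\Big\}.
$$

The exponential in Proposition A.2 is at least $1/K$. Moreover $\bar w=1/n$ and $n\gamma^2\ge\beta^2/18$, so $\zeta$ is bounded below by an absolute constant. Hence, for an absolute $x>0$, we have $\sum_{k\in A}\mathbb P(H_k\mid\mathcal F_{k-1})\ge x$ with probability at least $\beta$.

Let $\pi=\mathbb P(\bigcup_{k\in A}H_k)$. Decomposing by the first failure gives

$$
\pi=\mathbb E\sum_{k\in A}\mathbb I\{\text{none of }H_1,\dots,H_{k-1}\text{ occurs}\}\,\mathbb P(H_k\mid\mathcal F_{k-1})\ge x(\beta-\pi).
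$$

So $\pi\ge\beta x/(1+x)$. By (9),

$$
3\,\mathbb E\max_{T_0\le T\le T_K}\Delta_T\ge\pi\xi-7/\sqrt{T_0}.
$$

Here $\xi=\alpha\beta^2\gamma/64$ is at least an absolute multiple of $\alpha\varrho$, and $\varrho\ge n^{-1/2}$. If $T_0\ge Cn$ with $C$ large enough, the right side is at least $\pi\xi/2$. ∎

### A.6 Proof of Theorem 4.1

**Step 1 (An online assignment).** Suppose that $\sum_j1/\psi_j<\infty$. Choose a nondecreasing sequence $1\le f_j\to\infty$ with $\sum_jf_j^4/\psi_j<\infty$, and put $s_j=f_j^2/(j\psi_j)$.

Each user has a counter at every level $j\ge1$, initially zero. Let $E_j$ be the current set of users whose level-$j$ counter exceeds $s_j$. When epoch $k$ is announced, it enters at level $\max\{1,\lceil\log_2k\rceil\}$. On reaching a level $j$, it adds $w_k(i)$ to the level-$j$ counter of each user $i$, and then acts as follows.

- If $w_k(E_j)<1/f_j$ or $j=1$, it *settles*. We let $U_k$ be its visitors outside $E_j$, and set $m_k=jf_j^2$ and $h_k=1/(4f_j)$.
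- Otherwise it moves to level $j-1$.

This procedure needs only one-epoch notice.

**Step 2 (Validity).** Fix a schedule in $\mathcal U_\psi$. Since $f_j\to\infty$ and $\psi_{j+1}=O(\psi_j)$, there is a $j_0\ge2$ such that

$$
2^{j+1}/s_{j+1}<N_{1/f_{j+1}}(2^{j-1})\qquad(j\ge j_0).\tag{12}
$$

We claim that at most $2^j$ epochs ever reach level $j$, for each $j\ge j_0$. Fix a finite time and use downward induction from the levels not yet reached. If at most $2^{j+1}$ epochs have reached level $j+1$, then $|E_{j+1}|\le2^{j+1}/s_{j+1}$. The set $E_{j+1}$ only grows, so it has share at least $1/f_{j+1}$ in every epoch that moved down from that level. By (12), there are fewer than $2^{j-1}$ such epochs. At most $2^{j-1}$ others enter at level $j$, which proves the claim.

Only finitely many epochs therefore settle at any level, and the settling level tends to infinity with $k$. It follows that $w_k(U_k)\to1$ and $h_k\to0$. For every $x>0$,

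$$
\sum_ke^{-xh_km_k}\le O(1)+\sum_j2^je^{-xjf_j/4}<\infty.
$$

The epochs that settle at level $j$ contribute at most $jf_j^2s_j=f_j^4/\psi_j$ to any load. In particular, $m_kw_k(i)\le1$ for $i\in U_k$ and large $k$.

Fix $j$. The users who visit in epochs settled below level $j$ form a finite set. Its share tends to zero, because $N_\eta(K)\to\infty$ for every $\eta$. Every other user has load at most $\sum_{l\ge j}f_l^4/\psi_l$. Letting $j\to\infty$ proves (2), and Lemma A.1 gives strong validity.

**Step 3 (A random schedule).** Now suppose that $\sum_j1/\psi_j=\infty$. We use nested rosters, in the manner of the load-balancing lower bound of Azar et al. [1995]. Partition the positive integers into consecutive finite intervals $\mathcal J_1,\mathcal J_2,\dots$ with $\sum_{j\in\mathcal J_s}1/\psi_j\ge1$.

*Phase $j$* is a set $A_j$ of $2^{j-1}$ consecutive epochs, in which a roster $O_j$ of $\lceil j2^j\psi_j\rceil$ users visits cyclically. For $s=1,2,\dots$, run the phases of $\mathcal J_s$ in decreasing order of $j$. The first roster consists of new users. Each later roster is a uniformly random subset of the preceding one. Before each group of phases, insert enough filler epochs that the group's epochs are longer than its rosters. In a filler epoch, every round has a new user.

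Every resulting schedule belongs to $\mathcal U_\psi$. To see this, let $B$ have share at least $\eta$ in $2^j$ epochs. If one of them lies in a phase $l\ge j$, then $|B|\ge\eta|O_l|/2\ge\eta j2^j\psi_j/2$. Otherwise more than $2^{j-1}$ of them are fillers, since the phases below $j$ contain fewer than $2^{j-1}$ epochs. One of these fillers has index above $2^{j-1}$, so $|B|\ge\eta\,2^{2^{j-1}}$. This is at least $c\eta j2^j\psi_j$ for a fixed $c>0$, because $\psi_j$ grows at most exponentially.

**Step 4 (Some phase receives too little information).** Fix a protocol with one-epoch notice. For each realization $u$ of the schedule, apply Appendix A.3 with $\eta=1$, with $B_k=O_j$ during phase $j$, and with $B_k=\emptyset$ on fillers. Take $\gamma$ as in Corollary A.3 with $M=12$.

Let $y_{ij}(u)$ be the expected increase of $V_i$ during phase $j$ under schedule $u$. Neither the protocol nor the stream uses later visits, so $y_{ij}(u)$ depends only on the schedule through that phase. By (6), $\sum_jy_{ij}(u)\le\Lambda$ for every $i$ and $u$.

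Fix $s$, and let $i^*$ be a uniformly random member of the last roster in group $s$. Given the schedule through a phase $j\in\mathcal J_s$, the user $i^*$ is uniform on $O_j$. Hence

$$
\sum_{j\in\mathcal J_s}\frac{\mathbb E_uJ(A_j)}{|O_j|}=\mathbb E\sum_{j\in\mathcal J_s}y_{i^*j}(u)\le\Lambda.
$$

Some $j_s\in\mathcal J_s$ therefore satisfies

$$
\mathbb E_uJ(A_{j_s})\le\Lambda|O_{j_s}|/\psi_{j_s}\le2\Lambda j_s2^{j_s}.
$$

By Fatou's lemma, there is a fixed schedule $u$ with $J(A_{j_s})\le3\Lambda j_s2^{j_s}$ for infinitely many $s$. For $j_s\ge4$, this is at most $12\Lambda|A_{j_s}|\log|A_{j_s}|$. By Corollary A.3, the protocol is not strongly valid on this schedule $u\in\mathcal U_\psi$. ∎
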